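# Filtered Clipping: The Exact Minimax Clipping Geometry for DPSGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially Private Stochastic Gradient Descent (DPSGD) trades clipping bias against injected noise. For gradients with second-moment matrix $F$, Xu et al. (2026) fix the total noise variance, minimize an upper bound on the bias of radial clipping, and obtain a clipping matrix proportional to $F^{-1/2}$. We minimize the worst-case bias itself, over all clipping matrices and all batch statistics of the same sensitivity. We solve this problem exactly for every $F$, dimension $d$ and clipping radius $C$. When $\mathrm{Tr}(F)\le 4C^2$, the optimal Euclidean bias is $\mathrm{Tr}(F)/(4C\sqrt d)$, attained by Euclidean projection with a clipping matrix proportional to $F^{-1}$. This improves on the best radial clipping by a factor that can reach $(1+\sqrt d)/2$. For smaller radii the optimum is an explicit water-filling filter. We deduce a stronger convergence guarantee, and a mean estimator whose error on this class is within a factor $6$ of the best possible under concentrated differential privacy.

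## 1 Introduction

DPSGD (Abadi et al., 2016) clips each per-sample gradient and perturbs the batch average with Gaussian noise. For anisotropic gradients it is natural to clip to an ellipsoid $\{y:y^\top Gy\le C^2\}$ and to use noise of covariance $\sigma^2G^{-1}$. Xu et al. (2026) ask which $G$ gives the least bias when the total noise variance is held at its isotropic value. Their main theorem answers $G\propto F^{-1/2}$.

That answer has two restrictions. It minimizes an upper bound on the bias, and it considers only *radial* clipping, which multiplies each gradient by a scalar. Radial clipping is wasteful, because a gradient that leaves the ellipsoid along a short axis is also shrunk along every long axis.

We remove both restrictions using *filtered clipping*, which shrinks different directions by different amounts. **The contributions are as follows:**

- We find the exact minimax clipping bias, and a geometry and clipping map attaining it (Theorem 2). The lower bound covers every batch statistic of the same sensitivity. We also compute the loss incurred by radial clipping (Proposition 3), and treat the $G$-norm used by Xu et al. (Proposition 4).
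- We prove a convergence bound that improves each term of theirs at the same privacy cost, and needs no lower bound on the eigenvalues of $G$ (Theorem 6).
- We show that the resulting Gaussian mechanism is optimal, up to a factor $6$, among all mean estimators with the same concentrated privacy guarantee (Theorem 7).

## 2 Related Work

The inverse-square-root geometry appears in AdaCliP (Pichapati et al., 2019), in the private SGD of Asi et al. (2021), in PLAN (Aumüller et al., 2024), in GeoClip (Gilani et al., 2025), and in Xu et al. (2026). For Gaussian data it gives nearly optimal private mean estimation (Dagan et al., 2024). We show that the optimal geometry is different when only second moments are controlled, which is the setting of Xu et al.

The closest algorithm to ours is that of Asi et al. (2021), who already clip by Euclidean projection onto an ellipsoid. They control its error through moments of $\|g\|_G$, which in the Euclidean setting leads back to the inverse square root. The new ingredients here are a sharp matrix inequality for the bias, the optimal filter at every radius, and an exactly matching lower bound. Appendix A discusses further work and the origins of the proof techniques.

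## 3 Preliminaries

We minimize $f(x)=\frac1N\sum_{\xi\in D}f(x;\xi)$ over $x\in\mathbb R^d$, and assume $f^*=\inf f>-\infty$. Write $g_{t,\xi}=\nabla f(x_t;\xi)$, $F(x)=\mathbb E_\xi[\nabla f(x;\xi)\nabla f(x;\xi)^\top]$ and $F_t=F(x_t)$.

For a fixed $F\succeq0$, let $\mathcal P(F)$ be the set of laws on $\mathbb R^d$ with $\mathbb E[gg^\top]\preceq F$. The eigenvalues of $F$ are $\lambda_1\ge\dots\ge\lambda_d$, and coordinates refer to a corresponding orthonormal eigenbasis $e_1,\dots,e_d$.

A geometry $G$ has norm $\|y\|_G=(y^\top Gy)^{1/2}$ and noise covariance $\sigma^2G^{-1}$. We allow the noise shape $G^{-1}\succeq0$ to be singular. In that case $\|y\|_G$ is computed with the pseudoinverse on the range of $G^{-1}$, and is infinite elsewhere.

A measurable statistic $\Psi:(\mathbb R^d)^B\to\mathbb R^d$ is *$(G,C)$-bounded* if replacing one of its $B$ arguments changes it by at most $2C/B$ in $\|\cdot\|_G$. The batch average of any map into $\{\|y\|_G\le C\}$ is an example. Adding $\mathcal N(0,\sigma^2G^{-1})$ to such a statistic gives the usual Gaussian-mechanism guarantee for that batch. Appendix B recalls the privacy facts we use.

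## 4 Filtered Clipping

### 4.1 Optimal Clipping Geometry

Let $G,H\succ0$ commute. The *filtered clipping* operator is

$$
\mathrm{clip}_{G,H}(g,C)=H(H+\tau I)^{-1}g,
$$

where $\tau=\tau(g)\ge0$ is the least number for which the right side has $G$-norm at most $C$. Its value $y$ satisfies $GH(g-y)=\tau Gy$ and $\tau(\|y\|_G-C)=0$. These are the optimality conditions for projecting $g$ onto $\{\|y\|_G\le C\}$ in the norm $\|\cdot\|_{GH}$. Thus $H=I$ gives radial clipping, and $H=G^{-1}$ gives Euclidean projection.

**Lemma 1 (Clipping Bias Bound).** *Let $\mathbb E[gg^\top]\preceq F$, and let $X$ be the symmetric solution of $HX+XH=2F$. The bias $b=\mathbb E[g-\mathrm{clip}_{G,H}(g,C)]$ satisfies*

$$
bb^\top\preceq\frac{\mathrm{Tr}(HGHX)}{16C^2}\,X. \tag{1}
$$

*In particular,*

$$
\|b\|_2^2\le\frac{\lambda_{\max}(F)\,\mathrm{Tr}(GF)}{16C^2}\quad\text{if }H=I,
\qquad
\|b\|_2^2\le\frac{\lambda_{\max}(GF)\,\mathrm{Tr}(F)}{16C^2}\quad\text{if }H=G^{-1}. \tag{2}
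$$

The proof is in Appendix C. The two bounds in (2) exchange the roles of the trace and the largest eigenvalue. Subject to $\mathrm{Tr}(G^{-1})=d$, the first favors $G\propto F^{-1/2}$ and the second favors $G\propto F^{-1}$.

To decide what is best possible, we keep this noise constraint and define the minimax bias

$$
\beta(F,C)=\inf_{\mathrm{Tr}(G^{-1})=d}\ \ \inf_{\Psi\ (G,C)\text{-bounded}}\ \ \sup_{P\in\mathcal P(F)}\ \big\|\mathbb E_P[g]-\mathbb E_{P^{\otimes B}}[\Psi]\big\|_2. \tag{3}
$$

We use the Euclidean norm because it does not depend on $G$ and is the norm that enters the convergence analysis. The value of (3) is unchanged if we require $G\succ0$ or $\mathbb E[gg^\top]=F$ (Appendix D.4).

The solution depends on a water level $\theta\in[0,\lambda_1)$. For $F\succ0$, put

$$
u_i=\tfrac14\big(3\sqrt{\lambda_i}-\sqrt{\lambda_i+8\theta}\big)_+,\qquad
v_i=\sqrt{\lambda_i}-u_i,\qquad
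\varphi_i=\sqrt{u_i^3v_i},\qquad
\Phi(\theta)=\sum_i\varphi_i .
$$

The active coordinates are $J=\{i:\lambda_i>\theta\}=\{i:u_i>0\}$. Define

$$
G_\theta^{-1}=\frac{d}{\Phi(\theta)}\,\mathrm{diag}(\varphi_i),
\qquad
\psi_\theta(g)_i=
\begin{cases}
\dfrac{2u_i}{\sqrt{\lambda_i}}\cdot\dfrac{u_iv_i}{u_iv_i+\tau}\,g_i,& i\in J,\\[2mm]
0,& i\notin J,
\end{cases} \tag{4}
$$

where $\tau\ge0$ is the least number giving $\|\psi_\theta(g)\|_{G_\theta}\le C$.

**Theorem 2 (Minimax Clipping Geometry).** *For every $F\succ0$, $C>0$ and $B\ge1$,*

$$
\beta(F,C)^2=\min_{0\le\theta<\lambda_1}\left\{\theta+\frac{\Phi(\theta)^2}{dC^2}\right\}. \tag{5}
$$

*The minimum is attained at the level $\theta^\star$ below, and (3) is attained by $G_{\theta^\star}$ together with the batch average of $\psi_{\theta^\star}$.*

1. *If $\mathrm{Tr}(F)\le4C^2$, then $\theta^\star=0$, the map $\psi_0$ is the Euclidean projection onto $\{\|y\|_{G_0}\le C\}$, and*
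$$
G_0=\frac{\mathrm{Tr}(F)}{d}\,F^{-1},\qquad \beta(F,C)=\frac{\mathrm{Tr}(F)}{4C\sqrt d}.
$$
2. *Otherwise, $\theta^\star$ is the unique solution in $(0,\lambda_1)$ of $\Phi(\theta)\sum_i\sqrt{u_i/v_i}=dC^2$.*

The proof is in Appendix D. In the second case the rule discards the directions with $\lambda_i\le\theta^\star$, and shrinks the others before clipping them. The proof also shows that the diagonal of an optimal $G^{-1}$ is forced. Hence, in the first case, no choice of statistic makes $G\propto F^{-1/2}$ optimal unless $F$ is isotropic.

The next result shows that a better analysis of radial clipping cannot close the gap.

**Proposition 3 (Radial Clipping).** *For every $G\succ0$ with $\mathrm{Tr}(G^{-1})=d$, the worst-case Euclidean bias of radial clipping over $\mathcal P(F)$, $F\succ0$, is at least*

$$
\sqrt{\lambda_1}\,\min\left\{\frac12,\ \frac{\mathrm{Tr}(F^{1/2})}{4C\sqrt d}\right\}.
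$$

*If $\mathrm{Tr}(F)\le4C^2$, the best radial bias is exactly $\sqrt{\lambda_1}\,\mathrm{Tr}(F^{1/2})/(4C\sqrt d)$, attained at $G\propto F^{-1/2}$.*

Xu et al. state their bias bound in the $G$-norm, where its optimized value is $\mathrm{Tr}(F^{1/2})^2/(dC)$. Filtered clipping improves on this objective too.

**Proposition 4 (Bias in the $G$-Norm).** *Let $F\succ0$ and $\mathrm{Tr}(F)\le4C^2$. With $G\succ0$ and $\|\cdot\|_G$ in place of $\|\cdot\|_2$, the value of (3) is exactly*

$$
\frac{\mathrm{Tr}(F^{2/3})^{3/2}}{4dC}.
$$

*It is attained by filtered clipping with $G\propto F^{-2/3}$ and $H=F^{1/3}$.*

This is at most a quarter of their value, since $\mathrm{Tr}(F^{2/3})^{3/2}\le\mathrm{Tr}(F^{1/2})^2$. Both propositions are proved in Appendix E.

### 4.2 The Algorithm: Filtered DPSGD

Theorem 2, like the theorem of Xu et al., takes $F$ as given. During training only an estimate is available, so Algorithm 1 allows an arbitrary geometry or an arbitrary estimate.

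> **Algorithm 1: Filtered DPSGD**
>
> **Input:** $D,x_0,\eta,C,\sigma,B,T$.
>
> For $t=0,\dots,T-1$:
> 1. Using public information and earlier releases only, do one of the following.
>    - (a) Choose $G_t\succ0$ with $\mathrm{Tr}(G_t^{-1})=d$, and let $\psi_t$ be the Euclidean projection onto $\{\|y\|_{G_t}\le C\}$.
>    - (b) Choose $\widehat F_t\succ0$, and let $(G_t,\psi_t)$ be the optimal pair of Theorem 2 for $\widehat F_t$.
> 2. Draw a uniformly random subset $\mathcal B_t\subseteq D$ of size $B$.
> 3. Release $\tilde g_t=\frac1B\sum_{\xi\in\mathcal B_t}\psi_t(g_{t,\xi})+w_t$, where $w_t\sim\mathcal N(0,\sigma^2G_t^{-1})$.
> 4. Set $x_{t+1}=x_t-\eta\tilde g_t$.

**Diagonal Geometries.** Option (a) can use the diagonal geometry that Xu et al. build from earlier releases. Only their clipping step then changes.

**Computation.** Each clipped gradient requires the root of one monotone scalar equation in $\tau$. In coordinates that diagonalize $G_t$, one bisection step costs $O(d)$.

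## 5 Theoretical Analysis

**Privacy Guarantee.**

**Proposition 5.** *Algorithm 1 is $\rho$-zCDP with $\rho=2C^2T/(B^2\sigma^2)$. It also inherits every guarantee for DPSGD with the same sampling and noise that holds for arbitrary, adaptively chosen per-sample vectors of norm at most $C$.*

The proof is in Appendix F.

**Convergence Guarantee.** Assume that $f$ is $L$-smooth and that $\mathbb E_\xi\|\nabla f(x;\xi)-\nabla f(x)\|_2^2\le r^2$ for all $x$. Define

$$
\mathcal E_t=
\begin{cases}
\lambda_{\max}(G_tF_t)\,\mathrm{Tr}(F_t)/(16C^2)&\text{under option (a)},\\
\max\{\kappa_t,\kappa_t^2\}\,\beta(\widehat F_t,C)^2,\quad \kappa_t=\lambda_{\max}(\widehat F_t^{-1}F_t),&\text{under option (b)}.
\end{cases}
$$

**Theorem 6.** *For $0<\eta\le1/L$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|_2^2
\le\frac{2(f(x_0)-f^*)}{\eta T}+L\eta\Big(d\sigma^2+\frac{r^2}{B}\Big)+\frac1T\sum_{t=0}^{T-1}\mathbb E[\mathcal E_t]. \tag{6}
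$$

*If $F(x)\preceq F$ for all $x$ and $f(x_0)-f^*\le\Delta$, with $F\succ0$, $L$ and $\Delta$ public, then a $\rho$-zCDP choice of parameters makes the left side at most*

$$
2\left(\frac{\sqrt{L\Delta}\ \mathrm{Tr}(F)}{N\sqrt\rho}\right)^{2/3}. \tag{7}
$$

The proof is in Appendix G. In the bound of Xu et al., the first two terms are twice as large, and the bias term is $4\,\mathrm{Tr}(G_tF_t)^2/(\mu C^2)$ under the extra assumption $G_t\succeq\mu I$. Since $\lambda_{\max}(GF)\le\mathrm{Tr}(GF)$ and $\mathrm{Tr}(F)\le\mathrm{Tr}(GF)/\mu$, the term $\mathcal E_t$ of option (a) is at most $1/64$ of that expression for every pair $(G_t,F_t)$. This comparison needs no accuracy assumption on the geometry.

**Optimality Among All Private Estimators.** We now drop the restriction to bounded sensitivity and Gaussian noise. Let $\mathcal R(F,n,\rho)$ be the minimax value of $\mathbb E\|\widehat m-\mathbb E_Pg\|_2^2$ over $P\in\mathcal P(F)$, among all $\rho$-zCDP estimators $\widehat m$ based on $n$ independent samples.

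**Theorem 7.** *Let $F\succ0$, $\gamma=\frac1n\big(1+\frac1{\sqrt{2\rho}}\big)$, and*

$$
K=\max\Big\{\sum_ip_i\lambda_i:\ 0\le p_i\le\gamma,\ \sum_ip_i\le1\Big\}.
$$

*Then $K/6\le\mathcal R(F,n,\rho)\le K$. The upper bound uses the rule (4) with Gaussian noise. If $d\gamma\le1$, then $K=\gamma\,\mathrm{Tr}(F)$.*

The proof is in Appendix H.

## 6 Comparison

Table 1 compares the worst-case Euclidean bias at equal sensitivity and equal total noise variance, for $\mathrm{Tr}(F)\le4C^2$.

**Table 1.** Worst-case bias, multiplied by $C\sqrt d$.

| Rule | General $F$ | Order for $\lambda_i=1/i$ |
|---|---|---|
| Guarantee of Xu et al., $G\propto F^{-1/2}$ | $\lambda_1^{1/4}\,\mathrm{Tr}(F^{1/2})^{3/2}$ | $d^{3/4}$ |
| Best radial clipping (exact, Proposition 3) | $\frac14\lambda_1^{1/2}\,\mathrm{Tr}(F^{1/2})$ | $d^{1/2}$ |
| **Minimax rule (exact, Theorem 2)** | $\frac14\mathrm{Tr}(F)$ | $\log d$ |

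The first row converts their $G$-norm bound using $\|b\|_2\le\|b\|_G/\sqrt{\lambda_{\min}(G)}$, as their convergence proof does. The ratio of the last two rows is $\sum_i\sqrt{\lambda_1\lambda_i}/\sum_i\lambda_i$, which exceeds $1$ for every anisotropic $F\succ0$. It equals $(1+\sqrt d)/2$ when $\lambda_1=1$ and $\lambda_2=\dots=\lambda_d=(1+\sqrt d)^{-2}$.

## 7 Conclusion

We determined the least worst-case clipping bias compatible with a second-moment bound and a noise budget, and gave a per-sample rule that attains it. The rule improves the convergence guarantee of DPSGD and is constant-factor optimal for private mean estimation on this class.

The optimality is in the worst case over $\mathcal P(F)$, so light-tailed gradients may favor other rules, and we report no experiments. Exact optimality also requires knowing $F$. Theorem 6 bounds the effect of an inaccurate estimate, but how best to learn the geometry privately is not settled here.

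## Appendix A. Additional Discussion of Related Work

**Clipping Bias.** For radial clipping, bounds that combine a directional moment with a norm moment, like the first bound in (2), are known (Catoni and Giulini, 2018; Liu, 2025). We use that bound only as a baseline. Kamath et al. (2023) study the trade-off between bias, accuracy and privacy in one dimension. Nikolov and Tang (2024) optimize the noise covariance for unbiased estimation on a bounded domain, where no clipping is needed.

**Private Mean Estimation.** Under second-moment assumptions, and ignoring logarithms, the known privacy terms in the squared error include $d\lambda_1/(n\epsilon)$ from a directional moment bound (Kamath et al., 2020) and $\sqrt d\,\mathrm{Tr}(F)/(n\epsilon)$ from a norm moment bound (see Lowy, 2026). These rates are optimal on their own classes. Theorem 7 uses the whole matrix $F$ and gives $\mathrm{Tr}(F)/(n\sqrt{2\rho})$. Those works bound centered moments, whereas we follow Xu et al. and bound uncentered ones. Gaucher et al. (2026) show that, for Gaussian data, dimension-free rates are impossible in general when the covariance is unknown.

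**Proof Techniques.** Our lower bounds combine rare outliers, as in Barber and Duchi (2014), with Assouad's hypercube and a coupling, as in Acharya et al. (2021). We choose the outlier probabilities so that nothing is lost. The water-filling form of (4) is analogous to the minimax filter of Pinsker (1980), though the problem and the weights differ.

## Appendix B. Differential Privacy Background

Datasets are adjacent if they differ by replacing one record. A mechanism is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) if its output laws on adjacent datasets have Rényi divergence $D_\alpha\le\alpha\rho$ for all $\alpha>1$. We use the following facts from Bun and Steinke (2016):

- Adding $\mathcal N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP.
- The parameters add under adaptive composition and are preserved by post-processing.

Letting $\alpha\downarrow1$ and applying Pinsker's inequality, the total variation distance between the output laws on adjacent datasets is at most $\min\{1,\sqrt{\rho/2}\}$.

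## Appendix C. Proof of Lemma 1

Let $y=\mathrm{clip}_{G,H}(g,C)$ and $z=g-y$. If $\tau=0$, then $z=0$, and we read $zz^\top/\tau$ as $0$. If $\tau>0$, then $y=Hz/\tau$ and $\|y\|_G=C$. In both cases,

$$
gg^\top=(y-z)(y-z)^\top+2(yz^\top+zy^\top)\succeq2\Big(H\frac{zz^\top}{\tau}+\frac{zz^\top}{\tau}H\Big).
$$

Taking traces shows that $M=\mathbb E[zz^\top/\tau]$ is finite. Taking expectations gives $F\succeq2(HM+MH)$.

Hence $Z=X-4M$ satisfies $HZ+ZH\succeq0$. If $w$ is an eigenvector of $Z$ with eigenvalue $\zeta$, then $2\zeta\,w^\top Hw\ge0$, so $\zeta\ge0$. Therefore

$$
M\preceq X/4 .
$$

Next, $C^2\tau=\tau\,y^\top Gy=z^\top HGHz/\tau$. It follows that

$$
C^2\,\mathbb E[\tau]=\mathrm{Tr}(HGHM)\le\tfrac14\mathrm{Tr}(HGHX).
$$

For any $w\in\mathbb R^d$, the Cauchy–Schwarz inequality now gives

$$
(w^\top b)^2=(\mathbb E[w^\top z])^2\le\mathbb E[\tau]\;w^\top Mw\le\frac{\mathrm{Tr}(HGHX)}{16C^2}\,w^\top Xw ,
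$$

which is (1).

If $H=I$, then $X=F$, and the first bound in (2) follows. If $H=G^{-1}$, then $\mathrm{Tr}(HGHX)=\mathrm{Tr}(HX)=\mathrm{Tr}(F)$. Moreover, a top eigenvector $w$ of $X$ satisfies

$$
\lambda_{\max}(X)\,w^\top Hw=w^\top Fw\le\lambda_{\max}(GF)\,w^\top Hw .
$$

This gives the second bound. ∎

When $X\succ0$, testing (1) against $X^{-1}b$ gives a form used below:

$$
b^\top X^{-1}b\le\frac{\mathrm{Tr}(HGHX)}{16C^2}. \tag{8}
$$

## Appendix D. Proof of Theorem 2

For $i\in J$ we have $v_i=\frac14(\sqrt{\lambda_i+8\theta}+\sqrt{\lambda_i})$ and $v_i-u_i=\frac12(\sqrt{\lambda_i+8\theta}-\sqrt{\lambda_i})$. Hence

$$
0<u_i\le v_i,\qquad u_i+v_i=\sqrt{\lambda_i},\qquad v_i(v_i-u_i)=\theta\qquad(i\in J). \tag{9}
$$

### D.1 Upper Bound

**Lemma 8.** *Let $\theta\in[0,\lambda_1)$ and $\kappa\ge0$. If $\mathbb E[gg^\top]\preceq\kappa F$, then*

$$
\|\mathbb E[g-\psi_\theta(g)]\|_2^2\le\kappa\theta+\kappa^2\,\frac{\Phi(\theta)^2}{dC^2}.
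$$

*Moreover, $\psi_\theta$ is $1$-Lipschitz in the Euclidean norm.*

*Proof.* The bias bound is trivial for $\kappa=0$, so let $\kappa>0$. On the coordinates in $J$ we have $\psi_\theta(g)=\mathrm{clip}_{G,H}(\Gamma g,C)$, where

$$
\Gamma=\mathrm{diag}\Big(\frac{2u_i}{\sqrt{\lambda_i}}\Big),\qquad H=\mathrm{diag}(u_iv_i),\qquad G=\mathrm{diag}\Big(\frac{\Phi}{d\varphi_i}\Big).
$$

The second moment of $\Gamma g$ is at most $\mathrm{diag}(4\kappa u_i^2)$. For this bound, the matrix in Lemma 1 is $X=\mathrm{diag}(4\kappa u_i/v_i)$, and

$$
\mathrm{Tr}(HGHX)=\sum_{i\in J}\frac{\Phi}{d\varphi_i}\,4\kappa u_i^3v_i=\frac{4\kappa\Phi^2}{d}.
$$

By (8), the vector $c=\mathbb E[\Gamma g-\psi_\theta(g)]\in\mathbb R^J$ satisfies

$$
\sum_{i\in J}\frac{v_i}{u_i}\,c_i^2\le\frac{\kappa^2\Phi^2}{dC^2}. \tag{10}
$$

Let $m=F^{-1/2}\mathbb E[g]$. Then $mm^\top\preceq\kappa I$, so $\|m\|_2^2\le\kappa$. Write $b=\mathbb E[g-\psi_\theta(g)]$. For $i\in J$ we have $b_i=(v_i-u_i)m_i+c_i$. By Cauchy–Schwarz and (9),

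$$
b_i^2\le\big((v_i-u_i)+u_i\big)\Big((v_i-u_i)m_i^2+\frac{c_i^2}{u_i}\Big)=\theta m_i^2+\frac{v_i}{u_i}c_i^2 .
$$

For $i\notin J$ we have $b_i^2=\lambda_im_i^2\le\theta m_i^2$. Summing over $i$ and using (10) proves the bias bound.

For the Lipschitz bound, note that $GH$ is a multiple of $W=\mathrm{diag}(\sqrt{v_i/u_i})\succeq I$. So $\mathrm{clip}_{G,H}$ is a projection onto a convex set in $\|\cdot\|_W$, and is nonexpansive in that norm. Also $\Gamma W\Gamma=\mathrm{diag}(4\varphi_i/\lambda_i)\preceq I$, because $\varphi_i\le u_iv_i\le\lambda_i/4$. Thus

$$
\|\psi_\theta(g)-\psi_\theta(g')\|_2\le\|\psi_\theta(g)-\psi_\theta(g')\|_W\le\|\Gamma(g-g')\|_W\le\|g-g'\|_2 . \qquad∎
$$

The batch average of $\psi_\theta$ is $(G_\theta,C)$-bounded, and $\mathrm{Tr}(G_\theta^{-1})=d$. Taking $\kappa=1$ gives

$$
\beta(F,C)^2\le\theta+\frac{\Phi(\theta)^2}{dC^2}\qquad\text{for every }\theta\in[0,\lambda_1). \tag{11}
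$$

### D.2 A Family of Hard Distributions

Fix $p_i\ge0$ with $\sum_ip_i\le1$. For $s\in\{\pm1\}^d$, let $P_s$ put mass $p_i$ on $s_i\sqrt{\lambda_i/p_i}\,e_i$ for each $i$ with $p_i>0$, and the remaining mass on $0$. Then $P_s\in\mathcal P(F)$, and the $i$-th coordinate of its mean is $s_i\sqrt{\lambda_ip_i}$.

**Lemma 9.** *Let $\Psi$ be $(G,C)$-bounded and put $a_i=C^2e_i^\top G^{-1}e_i$. Let $b(s)$ be the bias of $\Psi$ under $P_s$. Then*

$$
\max_s\|b(s)\|_2^2\ge\sum_ip_i\big(\sqrt{\lambda_i}-\sqrt{p_ia_i}\big)_+^2 .
$$

*Proof.* By Cauchy–Schwarz, $|y_i|\le(e_i^\top G^{-1}e_i)^{1/2}\|y\|_G$ whenever $\|y\|_G$ is finite. So replacing one argument changes $\Psi_i$ by at most $2\sqrt{a_i}/B$.

Let $s'$ be $s$ with its $i$-th sign flipped. Couple the two batches by negating every sample equal to the $i$-th atom. The expected number of changed samples is $Bp_i$, so

$$
|\mathbb E_s\Psi_i-\mathbb E_{s'}\Psi_i|\le2p_i\sqrt{a_i}.
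$$

The two means differ by $2\sqrt{\lambda_ip_i}$ in this coordinate. Therefore

$$
\tfrac12\big(b_i(s)^2+b_i(s')^2\big)\ge\tfrac14\big(b_i(s)-b_i(s')\big)^2\ge\big(\sqrt{\lambda_ip_i}-p_i\sqrt{a_i}\big)_+^2 .
$$

Averaging over $s$ and summing over $i$ completes the proof. ∎

### D.3 Matching the Bounds

Let $Q(\theta)=\Phi(\theta)\sum_i\sqrt{u_i/v_i}$ for $0\le\theta\le\lambda_1$. Each $u_i$ is continuous and nonincreasing in $\theta$, and $u_1$ is strictly decreasing. Both $\varphi_i$ and $u_i/v_i$ are increasing functions of $u_i\in[0,\sqrt{\lambda_i}/2]$. So $Q$ decreases continuously and strictly from $Q(0)=d\,\mathrm{Tr}(F)/4$ to $Q(\lambda_1)=0$. This shows that $\theta^\star$ is well defined.

Evaluate all quantities at $\theta^\star$, write $R^2=dC^2$, and choose

$$
p_i=\frac{\Phi}{R^2}\sqrt{\frac{u_i}{v_i}} .
$$

Then $\sum_ip_i=Q(\theta^\star)/R^2\le1$, with equality if $\theta^\star>0$. Consequently,

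$$
\theta^\star\sum_{i\in J}p_i=\theta^\star,\qquad
\sum_{i\in J}p_iu_iv_i=\frac{\Phi^2}{R^2},\qquad
\frac{v_i}{u_i}\,p_i^2=\frac{\Phi^2}{R^4}\quad(i\in J). \tag{12}
$$

Take any $G$ with $\mathrm{Tr}(G^{-1})=d$, not necessarily commuting with $F$, and any $(G,C)$-bounded $\Psi$. Then $\sum_ia_i=R^2$. Put $t_i=\sqrt{p_ia_i}$.

We use two elementary inequalities: $x_+^2\ge2vx-v^2$ for $v\ge0$, and $2t\le u+t^2/u$ for $u>0$. For $i\in J$ they give

$$
(\sqrt{\lambda_i}-t_i)_+^2\ \ge\ v_i^2+2v_i(u_i-t_i)\ \ge\ v_i^2+u_iv_i-\frac{v_i}{u_i}p_ia_i\ =\ \theta^\star+2u_iv_i-\frac{v_i}{u_i}p_ia_i ,
$$

where the equality uses (9). By Lemma 9 and (12),

$$
\max_s\|b(s)\|_2^2\ \ge\ \theta^\star+\frac{2\Phi^2}{R^2}-\frac{\Phi^2}{R^4}\sum_{i\in J}a_i\ \ge\ \theta^\star+\frac{\Phi^2}{R^2}.
$$

Together with (11), this proves (5) and both attainment claims.

Equality requires $t_i=u_i$ on $J$ and $a_i=0$ off $J$. Hence every optimal geometry has $e_i^\top G^{-1}e_i=d\varphi_i/\Phi$ for all $i$.

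Finally, at $\theta=0$ we have $u_i=v_i=\sqrt{\lambda_i}/2$. Thus $\Phi=\mathrm{Tr}(F)/4$, $\Gamma=I$ and $H=F/4\propto G_0^{-1}$, which gives the first case of the theorem. ∎

### D.4 Two Conventions

Requiring $G\succ0$ does not change the infimum in (3). For $0<\varepsilon<1$, replace $G^{-1}$ by $(1-\varepsilon)G^{-1}+\varepsilon I$ and $\Psi$ by $\sqrt{1-\varepsilon}\,\Psi$. This pair is admissible. Since $\Psi$ is bounded, its bias converges to the original bias, uniformly in $P$, as $\varepsilon\to0$.

Requiring $\mathbb E[gg^\top]=F$ does not change the supremum. If $P$ has second moment $F_P\preceq F$, then the mixture

$$
(1-\varepsilon)P+\varepsilon\,\mathcal N\big(0,(F-(1-\varepsilon)F_P)/\varepsilon\big)
$$

has second moment $F$. As $\varepsilon\to0$, its mean and the expectation of the bounded statistic $\Psi$ converge to their values under $P$.

## Appendix E. Proofs of Propositions 3 and 4

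**Proof of Proposition 3.** A symmetric matrix of trace zero has zero diagonal in some orthonormal basis. Indeed, some unit vector makes its quadratic form vanish, and one can recurse on the orthogonal complement.

Apply this fact to $A-\mathrm{Tr}(A)e_1e_1^\top$, where $A=F^{1/2}GF^{1/2}$. We obtain an orthonormal basis $q_1,\dots,q_d$ with

$$
q_j^\top Aq_j=\mathrm{Tr}(A)\,(e_1^\top q_j)^2 .
$$

The left side is positive, so we may choose signs with $e_1^\top q_j>0$.

Put $p=\min\{1,\mathrm{Tr}(A)/(4C^2)\}$ and $p_j=p\,(e_1^\top q_j)^2$, so that $\sum_jp_j=p$. Let $g=F^{1/2}q_j/\sqrt{p_j}$ with probability $p_j$, and $g=0$ otherwise. Then $\mathbb E[gg^\top]=F$.

Every nonzero atom has first coordinate $\sqrt{\lambda_1/p}$ and satisfies $\|g\|_G^2=\mathrm{Tr}(A)/p\ge4C^2$. Radial clipping removes at least half of each such atom. So the first coordinate of the bias is at least $\frac12\sqrt{\lambda_1p}$. By Cauchy–Schwarz,

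$$
\mathrm{Tr}(F^{1/2})^2\le\mathrm{Tr}(GF)\,\mathrm{Tr}(G^{-1})=d\,\mathrm{Tr}(A),
$$

and the lower bound follows.

If $\mathrm{Tr}(F)\le4C^2$, then $\mathrm{Tr}(F^{1/2})\le\sqrt{d\,\mathrm{Tr}(F)}\le2C\sqrt d$, so the minimum equals its second entry. The first bound in (2) matches it at $G=\mathrm{Tr}(F^{1/2})F^{-1/2}/d$. ∎

**Proof of Proposition 4.** Write $k=\mathrm{Tr}(F^{2/3})/d$ and $V=dk^3/(16C^2)$. We must show that the minimax squared bias is $V$.

For the upper bound, take $G=kF^{-2/3}$ and $H=F^{1/3}$. Then $X=F^{2/3}$ and $\mathrm{Tr}(HGHX)=dk^2$. By (8), $\|b\|_G^2=k\,b^\top X^{-1}b\le V$.

For the lower bound, fix $G\succ0$ with $\mathrm{Tr}(G^{-1})=d$, and change variables by $G^{1/2}$. The geometry becomes $I$, and the second-moment bound becomes $F'=G^{1/2}FG^{1/2}$, with eigenvalues $\lambda_i'$. Put $t=\min\{1,4C^2/\mathrm{Tr}(F')\}$. Lemma 9 with $a_i=C^2$ and $p_i=t\lambda_i'/(4C^2)$ gives

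$$
\sup_P\|b\|_G^2\ge\frac{t\,\mathrm{Tr}(F'^2)}{16C^2}. \tag{13}
$$

Suppose $t=1$. In the eigenbasis of $F$ we have $G_{ii}\ge1/(G^{-1})_{ii}$. Hölder's inequality gives

$$
\mathrm{Tr}(F'^2)=\sum_{i,j}G_{ij}^2\lambda_i\lambda_j\ge\sum_i\frac{\lambda_i^2}{((G^{-1})_{ii})^2}\ge\frac{\big(\sum_i\lambda_i^{2/3}\big)^3}{d^2}=dk^3 ,
$$

so the right side of (13) is at least $V$.

Suppose $t<1$. Then the right side of (13) equals

$$
\frac{\mathrm{Tr}(F'^2)}{4\,\mathrm{Tr}(F')}\ge\frac{\mathrm{Tr}(F')}{4d}>\frac{C^2}{d}.
$$

On the other hand, $k^3\le(\mathrm{Tr}(F)/d)^2\le16C^4/d^2$ by Jensen's inequality, so $V\le C^2/d$. ∎

## Appendix F. Privacy Analysis

Condition on the earlier releases, which fixes $x_t$, $G_t$ and $\psi_t$. We can write $\psi_t(g_{t,\xi})=G_t^{-1/2}z_\xi$, where $z_\xi$ is a function of the record $\xi$ and $\|z_\xi\|_2\le C$. Then $\tilde g_t$ has the law of

$$
G_t^{-1/2}\Big(\frac1B\sum_{\xi\in\mathcal B_t}z_\xi+w'\Big),\qquad w'\sim\mathcal N(0,\sigma^2I).
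$$

This is a post-processing of an ordinary DPSGD step, which proves the second claim of Proposition 5. For fixed batch indices, the average has Euclidean sensitivity at most $2C/B$. The indices do not depend on the data, so each step is $2C^2/(B^2\sigma^2)$-zCDP. Composition proves the first claim. ∎

## Appendix G. Proof of Theorem 6

Let $\mathbb E_t$ denote expectation given the past and the choice of $(G_t,\psi_t)$. Put $m_t=\mathbb E_t[\tilde g_t]$ and $b_t=\nabla f(x_t)-m_t$. Then $\|b_t\|_2^2\le\mathcal E_t$. Under option (a) this is (2). Under option (b) it follows from Lemma 8 and Theorem 2, since $F_t\preceq\kappa_t\widehat F_t$.

Under both options $\psi_t$ is $1$-Lipschitz. The variance of $\psi_t(g_{t,\xi})$ is therefore at most

$$
\mathbb E_\xi\|\psi_t(g_{t,\xi})-\psi_t(\nabla f(x_t))\|_2^2\le r^2 .
$$

Sampling without replacement does not increase the variance of an average, so

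$$
\mathbb E_t\|\tilde g_t\|_2^2\le\|m_t\|_2^2+\frac{r^2}{B}+d\sigma^2 .
$$

The term $r^2/B$ can be omitted when $B=N$.

We combine smoothness with the identity $2\langle\nabla f(x_t),m_t\rangle=\|\nabla f(x_t)\|_2^2+\|m_t\|_2^2-\|b_t\|_2^2$ to obtain

$$
\mathbb E_tf(x_{t+1})\le f(x_t)-\frac\eta2\|\nabla f(x_t)\|_2^2+\frac\eta2\|b_t\|_2^2-\frac\eta2(1-L\eta)\|m_t\|_2^2+\frac{L\eta^2}{2}\Big(d\sigma^2+\frac{r^2}B\Big).
$$

The term in $\|m_t\|_2^2$ is nonpositive. Taking expectations, summing over $t$ and dividing by $\eta T/2$ gives (6).

For (7), use option (a) with $G_t=\mathrm{Tr}(F)F^{-1}/d$. Set $B=N$ and $\sigma^2=2C^2T/(N^2\rho)$, which gives $\rho$-zCDP by Proposition 5. With $R=C\sqrt d$ we have $\mathcal E_t\le\mathrm{Tr}(F)^2/(16R^2)$.

Choose $\eta T=N\sqrt{\rho\Delta/L}/R$, with $T$ large enough that $\eta\le1/L$. Writing $\omega=\sqrt{L\Delta}/(N\sqrt\rho)$, the bound becomes

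$$
4R\omega+\frac{\mathrm{Tr}(F)^2}{16R^2}.
$$

At $R=\mathrm{Tr}(F)^{2/3}/(4\omega^{1/3})$ this equals $2(\omega\,\mathrm{Tr}(F))^{2/3}$. ∎

## Appendix H. Proof of Theorem 7

**Upper Bound.** Fix $\theta\in[0,\lambda_1)$ and write $R^2=dC^2$. Release the average of $\psi_\theta$ over the $n$ samples, plus noise $\mathcal N\big(0,\frac{2C^2}{n^2\rho}G_\theta^{-1}\big)$. This is $\rho$-zCDP, as in Appendix F.

By (4) and (9), $\mathbb E\|\psi_\theta(g)\|_2^2\le4\sum_iu_i^2\le4\Phi$. By Lemma 8, the mean squared error is therefore at most

$$
\theta+\frac{\Phi^2}{R^2}+\frac{2R^2}{n^2\rho}+\frac{4\Phi}{n}.
$$

At $R^2=n\Phi\sqrt{\rho/2}$ this equals $\theta+4\gamma\Phi$. For $i\in J$, (9) gives

$$
4\varphi_i=4u_i\sqrt{u_iv_i}\le2u_i(u_i+v_i)\le u_i(u_i+3v_i)=\lambda_i-\theta .
$$

Hence

$$
\mathcal R(F,n,\rho)\le\inf_{0\le\theta<\lambda_1}\Big\{\theta+\gamma\sum_i(\lambda_i-\theta)_+\Big\}.
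$$

The expression in braces is continuous, and increasing for $\theta\ge\lambda_1$. So the infimum equals its minimum over all $\theta\ge0$, which is $K$ by linear programming duality.

**Lower Bound.** Let $p^\star$ attain $K$, and use the laws $P_s$ of Appendix D.2 with $p=p^\star/3$. Let $s'$ be $s$ with its $i$-th sign flipped. The coupling in Lemma 9 changes $np_i$ samples in expectation. By Appendix B and the triangle inequality, the output laws under $P_s$ and $P_{s'}$ have total variation distance at most

$$
np_i\min\{1,\sqrt{\rho/2}\}\le\frac13\Big(1+\frac1{\sqrt{2\rho}}\Big)\min\{1,\sqrt{\rho/2}\}\le\frac12 .
$$

The $i$-th coordinates of the two means are $\pm\sqrt{\lambda_ip_i}$, and every real $y$ satisfies

$$
\tfrac12\big(y-\sqrt{\lambda_ip_i}\big)^2+\tfrac12\big(y+\sqrt{\lambda_ip_i}\big)^2\ge\lambda_ip_i .
$$

Integrate this against the common part of the two output laws, which has mass at least $1/2$. The average of the two risks in coordinate $i$ is then at least $\lambda_ip_i/2$. Averaging over $s$ and summing over $i$ gives

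$$
\mathcal R(F,n,\rho)\ge\frac16\sum_i\lambda_ip_i^\star=\frac K6 . \qquad∎
$$
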